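\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\Cay}{Cay}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\begin{document}

\title[Large deviations for the VC-dimension]{Large deviations for the VC-dimension of random subsets of finite groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
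Let $A$ contain each element of a group of order $N$ independently with a fixed probability $p\leqs 1/2$. Rodgers and Sahay showed that the VC-dimension of the translates of $A$ is very likely to lie in a window of width $O(\log\log N)$ about $\log_{1/p}N$. We determine how small the exceptional event is, uniformly over all groups. Below their window we find the logarithm of the tail probability asymptotically. Above it, for $p<1/2$ and up to $\log_2N-3\log_2\log_2N$, we do the same for the double logarithm. We also show that for fixed $0<c<1$, every group of order $N$ has $\exp((H(2^{-1/c})+o(1))N)$ subsets of VC-dimension less than $c\log_2N$, where $H$ is the entropy function.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Random subsets}
This paper gives matching upper and lower bounds for the probability that a random subset of a finite group has an atypical VC-dimension. We begin with the definitions.

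Let $G$ be a group of order $N$ and let $A\subseteq G$. A set $U\subseteq G$ is \emph{shattered} if each of its subsets has the form $gA\cap U$ with $g\in G$, and $\VCdim(A)$ is the size of a largest shattered set. It is at most $\log_2N$. We write $\Pr_p$ for the law under which each element belongs to $A$ independently with probability $p$. Taking complements preserves the VC-dimension, so we always assume
\[
0<p\leqs 1/2,\qquad q=1-p,\qquad r=1/p.
\]
Answering a question of McDonald, Sahay and Wyman \cite{MSW}, Rodgers and Sahay \cite[Theorem 1]{RS} proved that for fixed $p$ and $\eta>0$,
\begin{equation}\label{eq:RS}
\Pr\nolimits_p\big[\,|\VCdim(A)-\log_rN|>10\log_r\log_rN\,\big]=O(N^{-\eta}).
\end{equation}
We ask how far the right-hand side can be lowered, and what happens for larger deviations. The answer involves the entropy and the relative entropy,
\[
H(\rho)=\rho\log\frac1\rho+(1-\rho)\log\frac1{1-\rho},\qquad
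D(\rho\|p)=\rho\log\frac\rho p+(1-\rho)\log\frac{1-\rho}{1-p}.
\]
Our main theorem concerns the lower tail.

\begin{theorem}\label{thm:lower}
Fix $0<p\leqs1/2$ and $\tau>0$, with $\tau>2$ if $p=1/2$. Let $G$ be a group of order $N$, let $k$ be an integer with $1\leqs k\leqs\log_rN-\tau\log_r\log_rN$, and put
\[
\rho_k=\begin{cases}N^{-1/k}&\text{if }p<1/2,\\ (N/\log N)^{-1/k}&\text{if }p=1/2.\end{cases}
\]
Then, as $N\to\infty$, uniformly in $G$ and $k$,
\[
\Pr\nolimits_p[\VCdim(A)<k]=\exp\big(-(1+o(1))\,N\,D(\rho_k\|p)\big).
\]
\end{theorem}

The quantity $ND(\rho_k\|p)$ is the cost of lowering the density of $A$ from $p$ to $\rho_k$. So in no group is there an asymptotically cheaper way to make the VC-dimension small. The upper tail lives on a different scale.

\begin{theorem}\label{thm:upper}
Fix $0<p<1/2$ and $\tau>0$. Let $G$ be a group of order $N$ and let $k$ be an integer with
\[
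\log_rN+\tau\log_r\log_rN\leqs k\leqs\log_2N-3\log_2\log_2N.
\]
Let $R$ be the sum of $\binom kz$ over the integers $z\geqs0$ with $Np^{k-z}q^z\leqs1$. Then, as $N\to\infty$, uniformly in $G$ and $k$,
\[
\Pr\nolimits_p[\VCdim(A)\geqs k]=\exp\big(-R^{1+o(1)}\big).
\]
\end{theorem}

The case $\tau=10$ of the next statement gives the true size of the probability in \eqref{eq:RS}.

\begin{corollary}\label{cor:window}
Fix $p$ and $\tau$ as in Theorem \ref{thm:lower}. Uniformly over groups of order $N\to\infty$, the probability that $|\VCdim(A)-\log_rN|>\tau\log_r\log_rN$ equals
\begin{align*}
&\exp\bigg(-\Big(\frac{(\tau-1)^2}{2}+o(1)\Big)N\Big(\frac{\log\log N}{\log_2N}\Big)^2\bigg)&&\text{if }p=1/2,\\
&\exp\bigg(-\exp\Big(\frac{\tau+o(1)}{\log(q/p)}\,(\log\log N)^2\Big)\bigg)&&\text{if }p<1/2.
\end{align*}
\end{corollary}

\subsection{Counting Cayley graphs}
The out-neighborhoods of the Cayley digraph $\Cay(G,A)$ are the translates $gA$, so $\VCdim(A)$ is also the VC-dimension of this digraph. Let $V(G,k)$ be the number of sets $A\subseteq G$, or equivalently of Cayley digraphs on $G$, with VC-dimension less than $k$. Our method finds $\log V(G,k)$ asymptotically even in a range where it is $o(N)$.

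\begin{theorem}\label{thm:count}
There are absolute constants $k_0$ and $C_0$ such that for every group $G$ of order $N$ and every integer $k$ with $k_0\leqs k\leqs\log_2N$,
\[
NH(\rho_-)-2\leqs\log V(G,k)\leqs NH(\rho_+)+2,
\]
where $\rho_-=(ek^2N)^{-1/(k-6)}$ and $\rho_+=\min\{1/2,\,(C_0N^{-1}\log^2N)^{1/(k+4)}\}$. In particular, if also $k/\sqrt{\log N}\to\infty$, then
\[
\log V(G,k)=(1+o(1))\,N\,H(N^{-1/k}).
\]
\end{theorem}

For example, every group of order $N$ has $(4/3^{3/4}+o(1))^N$ subsets of VC-dimension less than $\frac12\log_2N$.

\begin{remark}\label{rem:sparse}
A remark in \cite[\S1.1]{RS} leaves open how fast $p$ may tend to zero. In Section \ref{sec:count} we show that for all $N\geqs3$ and $0<p\leqs1/2$, with probability at least $1-3/N$,
\[
\VCdim(A)=\log_rN+O(1+\log_r\log N),
\]
with an absolute implied constant. Thus the law of large numbers $\VCdim(A)\sim\log_rN$ holds whenever $p=N^{-o(1)}$. It fails for $p=N^{-2/(2m+1)}$ with $m$ any fixed positive integer, because then $\log_rN=m+\frac12$.
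\end{remark}

\subsection{Earlier work}
The strongest previous tail bounds that we know of come from the proof of \eqref{eq:RS}. That proof bounds the two tails in \eqref{eq:RS} by $\exp(-c\log^8N)$ and $\exp(-c\log^6N)$. For general $k$ it bounds the lower tail by $2^k\exp(-Np^k/k^2)$. When $p=1/2$ and $k\sim c\log_2N$ with $0<c<1$, this is $\exp(-N^{1-c+o(1)})$, while the truth is exponentially small in $N$.

Thresholds for the VC-dimension of Erd\H{o}s--R\'enyi graphs were found by Anthony, Brightwell and Cooper \cite{ABC}. Bounds on the number of graphs of \emph{bounded} VC-dimension follow from work of Alon, Balogh, Bollob\'as and Morris \cite{ABBM} and of Alon \cite{Alon}. There is also a structure theory for subsets of groups with bounded VC-dimension \cite{AFZ,CPT,Sisask}. Our main interest is in dimensions comparable to $\log N$, where a shattered set and its witnesses form a configuration whose size is a power of $N$.

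Several of our tools have precedents. Comparing a tail event with the cheapest product measure that produces it is the theme of nonlinear large deviations \cite{CD}. Kozma and Samotij \cite{KoS} studied lower tails through the relative entropy of the conditioned measure, and that is our starting point too. Planting is the usual source of lower bounds for upper tails; see \cite{JOR}. Lemma \ref{lem:uniform} is a weighted martingale version of a discrepancy estimate of Mrazovi\'c \cite{Mrazovic}, which was refined for abelian groups by Konyagin and Shkredov \cite{KS}. Its proof uses Mrazovi\'c's idea of reducing the energy by random sampling. The greedy selection of disjoint translates is taken from \cite{RS}.

\subsection{An outline of the proof}
Heuristically, a random set of density $\rho<1/2$ stops shattering sets of size $k$ once $N\rho^k$ falls below about $1$. When $\rho$ is very close to $1/2$, many subsets are almost equally hard to cut out, and the transition occurs near $N\rho^k=\log N$ instead. This explains $\rho_k$, and it leads to the lower bound in Theorem \ref{thm:lower}.

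The main work is the upper bound. We condition on $\VCdim(A)<k$ and reveal $A$ one element at a time. At each $g\in G$ we record a number $\phi(g)\in[0,1]$ that measures how much randomness is left in the event $g\in A$. If the conditioning is cheap, then the mean $\alpha$ of $\phi$ is large. The function $\phi$ may depend on $A$ in a complicated way, but the fluctuations about the conditional probabilities are martingale differences, and so they have small discrepancy. From this we deduce that some $k$-set is shattered as soon as $N(p\alpha)^k$ is moderately large.

The difficulty in this last deduction is that the main term $(p\alpha)^k$ is nearly as small as $1/N$, so an ordinary counting lemma with additive errors is useless. Lemma \ref{lem:realize} instead carries the accumulated error along as a second weight function.

For Theorem \ref{thm:upper}, we show that a typical $A$ already cuts out all but $R^{1+o(1)}$ subsets of some $k$-set. We then plant the missing ones.

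\subsection*{Notation}
Logarithms without a subscript are natural, and $N\geqs3$ throughout. The symbols $\E_x$ and $\Pr_u$ refer to a uniformly random element of $G$. Positive constants $c,C$, and those implied by $O$, $\ll$ and $\asymp$, may change between occurrences. They may depend on fixed parameters such as $p$ and $\tau$, but never on $G$ or $k$.

A \emph{pattern} is an element $\sigma\in\{0,1\}^k$. We put $p_1=p$, $p_0=q$ and $\pi_p(\sigma)=\prod_ip_{\sigma_i}$. Given $A$, a tuple $\bu\in G^k$ \emph{realizes} $\sigma$ if there is an $x\in G$ with $\one_A(xu_i)=\sigma_i$ for all $i$. Thus $\VCdim(A)\geqs k$ if and only if some tuple realizes every pattern. If $|U|=k$ and $x\in G$, then $yU$ meets $xU$ for at most $k^2$ elements $y$, namely those of $xUU^{-1}$. The standard properties of relative entropy that we use can be found in \cite{CT}.

\section{Uniformity and entropy lemmas}

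\begin{definition}
A function $\xi:G\to[-1,1]$ is \emph{uniform} if for every $w:G\to[0,1]$, every $M\geqs\sum_xw(x)$ and every $\delta>0$,
\begin{equation}\label{eq:uniform}
\Pr\nolimits_u\bigg[\Big|\sum_xw(x)\xi(xu)\Big|>\delta M\bigg]\leqs2e^{-\delta^2M/16}+\frac{10^5\log^2N}{\delta^4N}.
\end{equation}
\end{definition}

We need \eqref{eq:uniform} for all $w$ simultaneously, since our weights will depend on $\xi$.

\begin{lemma}\label{lem:uniform}
Write $G=\{g_1,\dots,g_N\}$ and let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ be a filtration. Let $b:G\to[0,1]$ be a random function such that $b(g_i)$ is $\mathcal F_i$-measurable. Then the function $\xi(g_i)=b(g_i)-\E[b(g_i)\mid\mathcal F_{i-1}]$ is uniform with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
Hoeffding's lemma \cite{Hoeffding} says that $\E e^{aX}\leqs e^{a^2/8}$ if $X$ has mean zero and takes values in an interval of length $1$. Applying it conditionally $N$ times, we obtain for all deterministic real coefficients $a(g)$ that
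\begin{equation}\label{eq:subgaussian}
\E\exp\Big(\sum_ga(g)\xi(g)\Big)\leqs\exp\Big(\frac18\sum_ga(g)^2\Big).
\end{equation}
Given integers $1\leqs m,n\leqs N$, put $s=\lceil40n^2\log N\rceil$. For $\bx\in G^m$ and $\bu\in G^s$, let $\mathcal E(\bx,\bu)$ be the number of quadruples $(i,j,i',j')$ with $x_iu_j=x_{i'}u_{j'}$, and put
\[
F_\pm(\bx,\bu)=\pm\frac1n\sum_{i,j}\xi(x_iu_j)-\frac{\mathcal E(\bx,\bu)}{8n^2}.
\]
Let $Z_\pm(m,n)$ be the average of $e^{F_\pm}$ over $G^m\times G^s$. By \eqref{eq:subgaussian} its expectation is at most $1$. By Markov's inequality, with probability at least $1-1/N$ all $2N^2$ of these averages are at most $N^4$. We fix such a $\xi$ and verify \eqref{eq:uniform}.

We may assume that $M=\sum_xw(x)>0$, since decreasing $M$ with $\delta M$ fixed preserves the event and decreases the right-hand side. We may also assume $1/N\leqs\delta<1\leqs M$, since otherwise the event is empty or the right-hand side exceeds $1$. Take $n=\lceil1/\delta\rceil$, so that $1/n\leqs\delta\leqs2/n$, and take $m=\min\{\lfloor M\rfloor,s\}$. Let
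\[
W=\Big\{u\in G:\ \sum_xw(x)\xi(xu)>\delta M\Big\},
\]
and suppose that $|W|\geqs s^2$.

Let $\nu$ be the law under which all the $x_i$ and $u_j$ are independent, each $x_i$ has distribution $w/M$, and each $u_j$ is uniform on $W$. The equation $x_iu_j=x_{i'}u_{j'}$ has probability at most $1/|W|$ if $j\neq j'$, and at most $1/M$ if $j=j'$ and $i\neq i'$. Hence
\[
\E_\nu\mathcal E\leqs ms+\frac{m^2s}{M}+\frac{m^2s^2}{|W|}\leqs3ms,
\qquad
\E_\nu F_+\geqs\frac{\delta ms}n-\frac{3ms}{8n^2}\geqs\frac{5ms}{8n^2}.
\]
The density of $\nu$ with respect to the uniform measure is at most $N^m(N/|W|)^s$. Jensen's inequality therefore gives
\[
N^4\geqs Z_+(m,n)\geqs N^{-m}\Big(\frac{|W|}N\Big)^s\exp\Big(\frac{5ms}{8n^2}\Big).
\]
Since $(m+4)\log N\leqs5m\log N\leqs ms/(8n^2)$, it follows that $|W|/N\leqs e^{-m/(2n^2)}$. If $m=s$ this forces $|W|<1$, which is false. So $m=\lfloor M\rfloor\geqs M/2$, and $|W|/N\leqs e^{-\delta^2M/16}$.

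In all cases, then, $|W|/N\leqs e^{-\delta^2M/16}+s^2/N$. The same argument applies to $-\xi$, and $s\leqs164\delta^{-2}\log N$. This proves \eqref{eq:uniform}.
\end{proof}

\begin{definition}
A function $\phi:G\to[0,1]$ is a \emph{$p$-profile} of a set $A\subseteq G$ if there are functions $b_1,b_0$ on $G$ with $0\leqs b_1\leqs\one_A$ and $0\leqs b_0\leqs\one_{G\setminus A}$, such that $b_1-p\phi$ and $b_0-q\phi$ are both uniform.
\end{definition}

By Lemma \ref{lem:uniform}, a set sampled from $\Pr_p$ has the constant $1$ as a $p$-profile with probability at least $1-2/N$. The next lemma is a substitute for this after conditioning on an arbitrary event.

\begin{lemma}\label{lem:profile}
Let $\cA$ be a nonempty family of subsets of $G$. Then some $A\in\cA$ has a $p$-profile $\phi$ with
\[
\sum_{g\in G}D(p\phi(g)\|p)\leqs-\log\Pr\nolimits_p[\cA]+2.
\]
\end{lemma}

\begin{proof}
Sample $A$ from $\Pr_p$ conditioned on $\cA$. Let $\mathcal F_i$ be generated by $A\cap\{g_1,\dots,g_i\}$, and put $f(g_i)=\Pr[g_i\in A\mid\mathcal F_{i-1}]$. The relative entropy of the conditioned measure with respect to $\Pr_p$ is $-\log\Pr_p[\cA]$, so the chain rule gives
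\begin{equation}\label{eq:chain}
-\log\Pr\nolimits_p[\cA]=\E\sum_gD(f(g)\|p).
\end{equation}
With the convention $0/0=0$, define
\[
\phi=\min\Big\{\frac fp,\frac{1-f}q\Big\},\qquad
b_1=\frac{p\phi}f\,\one_A,\qquad b_0=\frac{q\phi}{1-f}\,\one_{G\setminus A}.
\]
These functions take values in $[0,1]$. Given $\mathcal F_{i-1}$, the conditional means of $b_1(g_i)$ and $b_0(g_i)$ are $p\phi(g_i)$ and $q\phi(g_i)$. By Lemma \ref{lem:uniform}, $\phi$ is a $p$-profile of $A$ with probability at least $1-2/N$.

We have $D(p\phi\|p)\leqs D(f\|p)$ at every point. Indeed, if $f\leqs p$ then $p\phi=f$. If $f>p$ then $q\phi=1-f$, and the joint convexity of $D$ gives
\[
D(p\phi\|p)\leqs\frac pq\,D(q\phi\|q)=\frac pq\,D(f\|p).
\]
Let $S$ be the least value of $\sum_gD(p\phi(g)\|p)$ over the outcomes in which $\phi$ is a $p$-profile of $A$. By \eqref{eq:chain} we have $(1-2/N)S\leqs-\log\Pr_p[\cA]$. Since $S\leqs N\log(1/q)\leqs N$, the lemma follows.
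\end{proof}

In the other direction we use the standard change of measure.

\begin{lemma}\label{lem:tilt}
If $\Pr_\rho[\cA]\geqs1-1/N$, then $-\log\Pr_p[\cA]\leqs ND(\rho\|p)+\log(2r)$.
\end{lemma}

\begin{proof}
Put $L=-\log\Pr_p[\cA]$, so that $L\leqs N\log r$. By the data processing inequality,
\[
ND(\rho\|p)\geqs D\big(\Pr\nolimits_\rho[\cA]\,\big\|\,\Pr\nolimits_p[\cA]\big)\geqs(1-1/N)L-\log2\geqs L-\log(2r).\qedhere
\]
\end{proof}

\section{Lemmas on realizing patterns}

The first lemma of this section is deterministic, and it is the central step of the paper.

\begin{lemma}\label{lem:realize}
Fix $0<p\leqs1/2$. Let $\phi$ be a $p$-profile of $A$, put $\alpha=\E_x\phi(x)$ and $\beta=\E_x\phi(x)^2$, and suppose $\alpha>0$. Let $\cS\subseteq\{0,1\}^k$, and suppose that no tuple in $G^k$ realizes all the patterns in $\cS$. Then
\begin{equation}\label{eq:realize}
\alpha^k\leqs(\alpha^2/\beta)^k\ll T_1+T_2,
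\end{equation}
where
\[
T_1=k\sum_{\sigma\in\cS}\exp\big(-c\,\alpha^{k+2}N\pi_p(\sigma)\big),\qquad T_2=\frac{2^k\log^2N}{\alpha^4N}.
\]
The constants depend only on $p$.
\end{lemma}

\begin{proof}
The first inequality holds because $\beta\leqs\alpha$. Let $b_0,b_1$ be as in the definition of a profile, and write $\xi_i=b_i-p_i\phi$. For $1\leqs j\leqs k$ put
\[
\delta_j=\frac{\alpha}{10(k-j+1)^2},\qquad\text{so that}\qquad\sum_j\delta_j\leqs\frac\alpha5.
\]
For $\bu\in G^k$, $\sigma\in\cS$ and $0\leqs j\leqs k$, define
\begin{align*}
\pi_j&=\prod_{i\leqs j}p_{\sigma_i},& B_j(x)&=\prod_{i\leqs j}b_{\sigma_i}(xu_i),\\
P_j(x)&=\prod_{i>j}\phi(xu_i),& Q_j(x)&=\prod_{i>j}\big(\phi(xu_i)+\delta_i\big)-P_j(x).
\end{align*}
Expanding the last product shows that $0\leqs Q_j\leqs\prod_i(1+\delta_i)-1<1$. So the two functions $B_{j-1}P_j$ and $B_{j-1}Q_j$ take values in $[0,1]$. Neither of them depends on $u_j$.

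Call $\bu$ \emph{good} if for every $\sigma\in\cS$, every $1\leqs j\leqs k$ and both $w\in\{B_{j-1}P_j,\,B_{j-1}Q_j\}$,
\begin{equation}\label{eq:good}
\big|\E_xw(x)\xi_{\sigma_j}(xu_j)\big|\leqs p\delta_j\big(\E_xw(x)+\alpha^k\pi_{j-1}\big).
\end{equation}
Otherwise call it \emph{bad}. We estimate from both sides the probability that a uniformly random $\bu$ is bad.

For the upper bound, write $\ell=k-j+1$ and condition on all the entries of $\bu$ except $u_j$. Apply \eqref{eq:uniform} with $\delta=p\delta_j$ and $M=\sum_xw(x)+\alpha^kN\pi_{j-1}$. Since $\pi_{j-1}\geqs q^{-\ell}\pi_p(\sigma)\gg\ell^4\pi_p(\sigma)$, the condition \eqref{eq:good} fails with probability
\[
\ll\exp\big(-c\,\alpha^{k+2}N\pi_p(\sigma)\big)+\frac{\ell^8\log^2N}{\alpha^4N}.
\]
The condition depends on $\sigma$ only through $(\sigma_1,\dots,\sigma_j)$. For each $j$ it therefore suffices to take a union bound over one pattern from $\cS$ for each prefix that occurs, and there are at most $2^j$ prefixes. As $\sum_j2^j(k-j+1)^8\ll2^k$, we obtain
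\begin{equation}\label{eq:bad}
\Pr[\bu\text{ is bad}]\ll T_1+T_2.
\end{equation}

Now let $\bu$ be good, and choose $\sigma\in\cS$ which it does not realize. Abbreviate $\phi_j(x)=\phi(xu_j)$. From \eqref{eq:good} and $p\leqs p_{\sigma_j}$ we get
\begin{align*}
\pi_j^{-1}\E_xB_jP_j&\geqs\pi_{j-1}^{-1}\E_xB_{j-1}(\phi_j-\delta_j)P_j-\delta_j\alpha^k,\\
\pi_j^{-1}\E_xB_jQ_j&\leqs\pi_{j-1}^{-1}\E_xB_{j-1}(\phi_j+\delta_j)Q_j+\delta_j\alpha^k.
\end{align*}
By definition, $P_{j-1}=\phi_jP_j$ and $Q_{j-1}=(\phi_j+\delta_j)Q_j+\delta_jP_j$. Subtracting the second inequality from the first, we see that the quantities $\Psi_j=\pi_j^{-1}\E_xB_j(P_j-Q_j)$ satisfy
\[
\Psi_j\geqs\Psi_{j-1}-2\delta_j\alpha^k.
\]
Since $\sigma$ is not realized, $B_k$ vanishes identically and $\Psi_k=0$. Hence $\Psi_0\leqs\frac25\alpha^k$ for every good $\bu$.

The quantity $\Psi_0=\E_x(P_0-Q_0)$ does not depend on $\sigma$, and its average over all $\bu$ is
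\[
2\alpha^k-\prod_j(\alpha+\delta_j)\geqs(2-e^{1/5})\alpha^k\geqs\tfrac34\alpha^k.
\]
Put $\Phi=\E_xP_0$, so that $\Phi\geqs\Psi_0$. It follows that $\E_\bu[\Phi\one_{\mathrm{bad}}]\geqs(\frac34-\frac25)\alpha^k\geqs\alpha^k/3$. Also
\[
\E_\bu\Phi^2=\E_{x,y}\big(\E_u\phi(xu)\phi(yu)\big)^k\leqs\beta^k.
\]
By the Cauchy--Schwarz inequality, $\Pr[\bu\text{ is bad}]\geqs\frac19(\alpha^2/\beta)^k$. Together with \eqref{eq:bad}, this proves the lemma.
\end{proof}

The second lemma says that a large family of rare patterns is unlikely to be realized in full. It uses the following two standard results \cite[Lemma 5.1.1 and Theorem 7.7.1]{AS}. A similar use of the second one appears in \cite[\S4.1]{AP}.

\emph{The local lemma.} Suppose that each of $N$ events is mutually independent of all but at most $\Delta$ of the others, and has probability at most $y(1-y)^\Delta$, where $0<y<1$. Then with probability at least $(1-y)^N$ none of them occurs.

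\emph{Talagrand's inequality.} Let $Y$ be a nonnegative integer-valued function of independent coordinates which changes by at most $K$ when one coordinate is changed. Suppose that whenever $Y\geqs b$, this is certified by the values of at most $h(b)$ coordinates. Then for all $b$ and $v\geqs0$,
\[
\Pr\big[Y\leqs b-vK\sqrt{h(b)}\,\big]\,\Pr[Y\geqs b]\leqs e^{-v^2/4}.
\]

\begin{lemma}\label{lem:rare}
Let $0<\rho\leqs1/2$ and $0<\lambda\leqs N/(4k^2)$. Let $\cS\subseteq\{0,1\}^k$ be nonempty, with $N\pi_\rho(\sigma)\leqs\lambda$ for all $\sigma\in\cS$. Then
\[
\Pr\nolimits_\rho[\VCdim(A)\geqs k]\leqs2N^k\exp\Big(4\lambda-\frac{e^{-8\lambda}|\cS|}{16k^3}\Big).
\]
\end{lemma}

\begin{proof}
Fix $\bu\in G^k$ with distinct entries, and let $Y$ be the number of patterns in $\cS$ that it realizes. For $\sigma\in\cS$ and $x\in G$, consider the event that $\one_A(xu_i)=\sigma_i$ for all $i$. It has probability at most $\lambda/N$. The local lemma applies to these $N$ events with $\Delta=k^2$ and $y=2\lambda/N$, because $(1-y)^\Delta\geqs1/2$. So $\sigma$ is not realized with probability at least $(1-y)^N\geqs a$, where $a=e^{-4\lambda}$. Thus $\E(|\cS|-Y)\geqs a|\cS|$, and consequently
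\[
\Pr\big[Y\leqs|\cS|-a|\cS|/2\big]\geqs a/2.
\]
Changing whether one element lies in $A$ alters the pattern seen at only $k$ values of $x$, so it changes $Y$ by at most $k$. Each realized pattern is certified by $k$ coordinates. Talagrand's inequality with $K=k$, $h(b)=kb$ and $b=|\cS|$ now gives
\[
\frac a2\,\Pr[Y=|\cS|]\leqs\exp\Big(-\frac{a^2|\cS|}{16k^3}\Big).
\]
A union bound over $\bu$ completes the proof.
\end{proof}

\section{The lower tail: proof of Theorem \ref{thm:lower}}

It is enough to prove the estimate along an arbitrary sequence of admissible pairs $(G,k)$ with $N\to\infty$, and we may pass to subsequences. Define $t$ by $\rho_k=pe^{-t/k}$. Thus
\[
e^t=Np^k\quad\text{if }p<1/2,\qquad e^t=\frac{N2^{-k}}{\log N}\geqs(\log N)^{\tau-1}\quad\text{if }p=1/2.
\]
In both cases $\log\log N\ll t\leqs\log N$.

Put $I(y)=D(pe^{-y}\|p)$, so that $D(\rho_k\|p)=I(t/k)$. The function $I$ is continuous and strictly increasing on $[0,\infty)$. It satisfies $I(y)\sim py^2/(2q)$ as $y\to0$ and $I(y)\to\log(1/q)$ as $y\to\infty$. In particular $NI(t/k)\gg N/\log^2N$. Fix a small $\eta>0$. By these properties of $I$, there is a $\gamma\in(0,1/2)$ such that
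\begin{equation}\label{eq:I}
I((1-\gamma)y)\geqs(1-\eta)I(y),\qquad I((1+\gamma)y)\leqs(1+\eta)I(y)\qquad\text{for all }y>0.
\end{equation}
Constants in this section may depend on $\eta$ and $\gamma$. Let $\cA=\{A:\VCdim(A)<k\}$.

\medskip
\noindent\textbf{Step 1:} For large $N$ we have $-\log\Pr_p[\cA]\geqs(1-2\eta)NI(t/k)$.

Suppose that this fails along a subsequence. For large $N$, Lemma \ref{lem:profile} gives a set $A\in\cA$ with a $p$-profile $\phi$ such that
\begin{equation}\label{eq:cheap}
\E_xD(p\phi(x)\|p)\leqs(1-\eta)I(t/k).
\end{equation}
Let $\alpha$ and $\beta$ be the means of $\phi$ and $\phi^2$. By convexity, $D(p\alpha\|p)\leqs(1-\eta)I(t/k)$. The right-hand side is at most $(1-\eta)\log(1/q)$, and by \eqref{eq:I} it is also at most $I((1-\gamma)t/k)$. Therefore
\[
\alpha\gg1\qquad\text{and}\qquad\alpha^k\geqs e^{-(1-\gamma)t}.
\]
We apply Lemma \ref{lem:realize} with $\cS=\{0,1\}^k$, and we show that $T_1+T_2$ is too small for \eqref{eq:realize} to hold.

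Suppose first that $p<1/2$. There are at most $k^z$ patterns with exactly $z$ zeros, and each of them satisfies
\[
\alpha^{k+2}N\pi_p(\sigma)\gg e^{\gamma t}(q/p)^z\gg e^{\gamma t}(z+1).
\]
Since $\log k\ll t$ and $t\to\infty$, it follows that
\[
T_1\leqs\sum_{z\geqs0}\big(k\exp(-ce^{\gamma t})\big)^{z+1}=o(e^{-t})=o(\alpha^k).
\]
Moreover, $2p<1$ and $t+k\log r=\log N$, so
\[
T_2/\alpha^k\ll(2p)^ke^{-\gamma t}\log^2N\leqs N^{-c}\log^2N.
\]
This contradicts \eqref{eq:realize}.

Now suppose that $p=1/2$. Every pattern has $\alpha^{k+2}N\pi_p(\sigma)\gg e^{\gamma t}\log N$. Hence
\[
T_1\leqs k2^k\exp(-ce^{\gamma t}\log N)=o(1/N)=o(\alpha^k),\qquad T_2\ll e^{-t}\log N.
\]
If $t\geqs(\log N)^{1/3}$, then $T_2=o(\alpha^k)$, which contradicts \eqref{eq:realize}. If $t<(\log N)^{1/3}$, then $k\asymp\log N$. Pinsker's inequality gives $D(\phi/2\,\|\,1/2)\geqs(1-\phi)^2/2$, so \eqref{eq:cheap} implies
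\[
\beta-\alpha^2\leqs\E_x(1-\phi(x))^2\ll t^2/k^2=o(1/k).
\]
Thus $(\alpha^2/\beta)^k\to1$. But $T_1=o(1)$ and $T_2\ll(\log N)^{2-\tau}=o(1)$, so \eqref{eq:realize} is again contradicted.

\medskip
\noindent\textbf{Step 2:} For large $N$ we have $-\log\Pr_p[\cA]\leqs(1+2\eta)NI(t/k)$.

The empty set lies in $\cA$, so $-\log\Pr_p[\cA]\leqs N\log(1/q)$. This suffices if $t/k\to\infty$. We may therefore assume that $t\ll k$, in which case $k\asymp\log N$. Put $\rho=pe^{-(1+\gamma)t/k}$, and note that $\rho\gg1$. By Lemma \ref{lem:tilt} and \eqref{eq:I}, it is enough to prove
\begin{equation}\label{eq:tilted}
\Pr\nolimits_\rho[\VCdim(A)\geqs k]\leqs1/N.
\end{equation}
We have $N\rho^k=e^{-\gamma t}$ if $p<1/2$, and $N\rho^k=e^{-\gamma t}\log N$ if $p=1/2$.

If $N\rho^k\leqs1$, apply Lemma \ref{lem:rare} to the patterns with exactly six zeros, with $\lambda=\rho^{-6}\ll1$. The resulting bound is $\exp(O(k^2)-ck^3)$, which gives \eqref{eq:tilted}.

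Otherwise $p=1/2$ and $\log\log N\leqs t\leqs\gamma^{-1}\log\log N$. Let $\cS$ consist of the patterns with exactly $z=\lceil k^{1-\gamma}\rceil$ zeros. For each of them,
\[
N\pi_\rho(\sigma)=N\rho^k\Big(\frac{1-\rho}\rho\Big)^z\leqs(\log N)^{1-\gamma}e^{O(zt/k)}\leqs Cz.
\]
On the other hand $|\cS|\geqs(k/z)^z\geqs e^{cz\log k}$. Lemma \ref{lem:rare} with $\lambda=Cz$ gives the bound $\exp(O(k^2)-e^{cz\log k})$, and \eqref{eq:tilted} follows.

Since $\eta$ was arbitrary, Steps 1 and 2 prove Theorem \ref{thm:lower}.\qed

\section{The upper tail: proof of Theorem \ref{thm:upper}}

Here $k\asymp\log N$ and $R=\sum_{z\leqs z_0}\binom kz$, where
\begin{equation}\label{eq:z0}
z_0=\bigg\lfloor\frac{\log(r^k/N)}{\log(q/p)}\bigg\rfloor\gg\log k.
\end{equation}
Hence $\log R\gg\log^2k$, and any fixed power of $\log N$ is $R^{o(1)}$. Apply Lemma \ref{lem:rare} with $\rho=p$ and $\lambda=1$ to the $R$ patterns with at most $z_0$ zeros. This gives
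\[
\Pr\nolimits_p[\VCdim(A)\geqs k]\leqs2N^k\exp(4-cR/k^3)=\exp(-R^{1-o(1)}).
\]

For the lower bound, fix $\gamma>0$ and put
\[
z_1=\lceil(1+\gamma)(z_0+1)\rceil,\qquad R_1=\sum_{z\leqs z_1}\binom kz.
\]
Recall that $\log\sum_{z\leqs m}\binom kz=kH(\min\{m/k,1/2\})+O(\log k)$ for integers $m\geqs0$. The main term is concave in $m$ and vanishes at $m=0$, so $R_1\leqs R^{1+\gamma+o(1)}$.

\medskip
\noindent\textbf{Step 3:} For large $N$, with probability at least $1/2$, some tuple with distinct entries realizes all but at most $R_1$ patterns.

If $z_1\geqs k$, then $R_1=2^k$ and there is nothing to prove. Otherwise let $\cS$ consist of the patterns with at least $z_1$ zeros. With probability at least $1-2/N$, the constant $1$ is a $p$-profile of $A$. Consider Lemma \ref{lem:realize} for this profile, which has $\alpha=\beta=1$. A pattern with $z\geqs z_1$ zeros satisfies
\[
N\pi_p(\sigma)\geqs(q/p)^{z-z_0-1}\geqs(q/p)^{\gamma z/(1+\gamma)}.
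\]
As $z_1\gg\log k$, we obtain
\[
T_1\leqs\sum_{z\geqs z_1}k^{z+1}\exp(-ce^{cz})\leqs\sum_{z\geqs z_1}\exp(Cz^2-ce^{cz})=o(1).
\]
The upper bound on $k$ gives $T_2\ll1/\log N$. So \eqref{eq:realize} fails for large $N$, and some tuple realizes all of $\cS$. Its entries are distinct, because $\cS$ contains every pattern with exactly one $1$.

\medskip
\noindent\textbf{Step 4:} We plant the remaining patterns.

Let $A$ and $\bu$ be as in Step 3, and let $U$ be the set of entries of $\bu$. For each realized pattern, select one translate $xU$ on which it appears. Then, for each missing pattern in turn, select a translate disjoint from all those selected so far. This is possible because $k^22^k<N$. Change $A$ on the new translates so that they display the missing patterns.

The resulting set $A'$ shatters $U$, and it differs from $A$ in at most $kR_1$ elements. Its probability is therefore at least $p^{kR_1}$ times that of $A$, and each $A'$ arises from at most $(N+1)^{kR_1}$ sets $A$. Hence
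\[
\Pr\nolimits_p[\VCdim(A)\geqs k]\geqs\frac12\Big(\frac p{N+1}\Big)^{kR_1}\geqs\exp\big(-R^{1+\gamma+o(1)}\big).
\]
Since $\gamma$ was arbitrary, Theorem \ref{thm:upper} follows.\qed

\begin{proof}[Proof of Corollary \ref{cor:window}]
The event in question is that $\VCdim(A)<k_-$ or $\VCdim(A)\geqs k_+$, for certain integers
\[
k_\pm=\log_rN\pm\tau\log_r\log_rN+O(1).
\]
We apply the theorems with a slightly smaller value of $\tau$.

If $p=1/2$, the second alternative is impossible. For $k=k_-$ we have $k\sim\log_2N$ and $t\sim(\tau-1)\log\log N$. Since $D(\rho_k\|1/2)\sim t^2/(2k^2)$, the first formula follows.

If $p<1/2$, take $k=k_+$. Then \eqref{eq:z0} gives $z_0\sim\tau\log\log N/\log(q/p)$. The bounds $(k/z_0)^{z_0}\leqs R\leqs(k+1)^{z_0}$ show that $\log R\sim z_0\log\log N$. This gives the second formula, because the lower tail is at most $\exp(-cN/\log^2N)$ and is negligible in comparison.
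\end{proof}

\section{Counting sets of small VC-dimension}\label{sec:count}

We now prove Theorem \ref{thm:count} and the claim in Remark \ref{rem:sparse}. All constants in this section are absolute.

\medskip
\noindent\textbf{Step 5:} If $\VCdim(A)<k\leqs N$ and $A$ has a $\frac12$-profile with mean $2\rho$, then
\[
N\rho^{k+4}\leqs C_0\log^2N.
\]

We may assume $\rho>0$. Apply Lemma \ref{lem:realize} with $p=1/2$, $\alpha=2\rho$ and $\cS=\{0,1\}^k$, and multiply \eqref{eq:realize} by $2^{-k}\rho^4N$. With $X=N\rho^{k+4}$, this gives
\[
X\ll kNe^{-cX}+\log^2N.
\]
If $X\geqs\log^2N$, then the first term on the right is $O(1)$. The claim follows.

\medskip
\noindent\textbf{Step 6:} If $k\geqs k_0$ and $ek^2N\rho^{k-6}\leqs1$, then $\Pr_\rho[\VCdim(A)\geqs k]\leqs1/N$.

This is a variant of \cite[\S4]{RS}. If a $k$-set $U$ is shattered, then at least $\binom k5$ elements $x$ satisfy $|xU\setminus A|=5$. We can greedily choose $\ell=\lceil\binom k5/k^2\rceil$ of them so that the sets $xU$ are pairwise disjoint. By independence and a union bound, the probability in question is at most
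\[
N^k\binom N\ell\bigg(\binom k5\rho^{k-5}\bigg)^\ell\leqs N^k\big(ek^2N\rho^{k-5}\big)^\ell\leqs N^k\rho^\ell\leqs N^{k-\ell/k}.
\]
For $k_0$ large enough we have $\ell\geqs k^2+k$, and the claim follows.

\begin{proof}[Proof of Theorem \ref{thm:count}]
Take $p=1/2$ and $\cA=\{A:\VCdim(A)<k\}$. Then $\Pr_p[\cA]=2^{-N}V(G,k)$ and $D(\rho\|p)=\log2-H(\rho)$. The lower bound follows from Lemma \ref{lem:tilt} and Step 6 with $\rho=\rho_-$.

For the upper bound, let $\phi$ be the profile given by Lemma \ref{lem:profile}, and let $2\rho$ be its mean. By the concavity of $H$,
\[
\log V(G,k)\leqs\sum_gH(\phi(g)/2)+2\leqs NH(\rho)+2.
\]
Step 5 gives $\rho\leqs\rho_+$, and $H$ is increasing on $[0,1/2]$.

Finally,
\[
\log\frac{\rho_\pm}{N^{-1/k}}=O\Big(\frac{\log N}{k^2}+\frac{\log\log N}k\Big).
\]
This is $o(1)$ when $k/\sqrt{\log N}\to\infty$, and then $H(\rho_\pm)\sim H(N^{-1/k})$.
\end{proof}

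\begin{proof}[Proof of the claim in Remark \ref{rem:sparse}]
Sample $A$ from $\Pr_p$. The functions $b_1=\one_A$ and $b_0=(p/q)\one_{G\setminus A}$ have expectation $p$ at every point. By Lemma \ref{lem:uniform}, the constant $2p$ is a $\frac12$-profile of $A$ with probability at least $1-2/N$. In that case Step 5, with $k=\VCdim(A)+1$, gives
\[
\VCdim(A)\geqs\log_rN-5-\log_r(C_0\log^2N).
\]
For the other direction take $k=\max\{k_0,\lceil6+\log_r(eN(\log_2N)^2)\rceil\}$. Either $k>\log_2N$, or Step 6 applies with $\rho=p$. In both cases $\VCdim(A)<k$ with probability at least $1-1/N$.
\end{proof}

\section{Concluding remarks and open problems}

For $p=1/2$, our proof does not cover the range $1<\tau\leqs2$ in Theorem \ref{thm:lower}. The obstacle is the factor $\log^2N$ in \eqref{eq:uniform}. For independent bits on abelian groups, the corresponding factor is reduced to $(\log N)^{1+o(1)}$ in \cite{KS}. This suggests that the same formula holds for every $\tau>1$.

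Theorem \ref{thm:upper} determines the exponent only up to a factor $R^{o(1)}$, and for fixed $k$ the two bounds in Theorem \ref{thm:count} differ by a power of $N$. We do not know whether the structure of $G$ matters at these finer scales.

It is also natural to ask for a structural version of Theorem \ref{thm:count}. For fixed $0<c<1$, do almost all sets of VC-dimension less than $c\log_2N$ have density $2^{-1/c}+o(1)$ or $1-2^{-1/c}+o(1)$?

\end{document}
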